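# The Robustness Radius of Randomized Smoothing with a Public Seed: Optimal Sample Sizes for $\ell_p$ Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized smoothing (RS) certifies an ideal classifier that averages over infinitely many noisy copies of its input. A deployed classifier uses only $n$ copies. If its random seed is fixed and known, an attacker can search for an input at which those copies go wrong. We determine, up to constant factors, how many adaptive forward passes a black-box defense needs in this setting. In dimension $d$, keeping a constant fraction of the RS radius takes $\Theta(d)$ passes against $\ell_p$ attacks for every $2\le p<\infty$, and $\Theta(d^{2-2/p})$ passes for $1<p\le2$. Against $\ell_\infty$ attacks it takes only $\Theta(\sqrt d)$, which is attained by rounding the input to a random grid before adding fixed noise. The lower bounds hold for all defenses, whether or not they vote or issue certificates. Since a constant number of passes suffices with secret noise, these bounds give the inference cost of making RS deterministic.

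## 1 Introduction

Deep neural networks can be misled by small perturbations of their input, which is an obstacle to their use in safety-critical systems. Randomized smoothing [2, 3] is the standard remedy that works for any architecture. It classifies many noisy copies of the input and returns the most frequent answer.

Its drawback is the number of forward passes. Seferis, Kollias and Cheng [1] asked how much of the robustness radius survives when only $n$ samples are affordable. For the usual estimator they found an average surviving fraction of about $1-O(n^{-1/2})$, in any dimension.

That estimate concerns the ideal smoothed classifier, which is never evaluated. The deployed classifier inherits the guarantee as long as its noise is independent of the attack. Fresh noise, however, makes predictions irreproducible and lets an attacker retry until one fails. Lucas et al. [4] therefore argue for fixing the seed, and ask whether randomness improves robustness at all. A fixed seed gives an ordinary deterministic classifier, which must be correct on the *whole* ball around the input.

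In this paper we answer the question of [1] for such classifiers, optimizing over all defenses. Let $t\ge1$ be the $\ell_2$ radius of RS in units of the noise level. Theorem 4.7 gives the following, up to constant factors.

| Attack | Best fraction of the RS radius with $n$ passes | Passes for a constant fraction |
|---|---|---|
| $\ell_p$, $1<p\le2$ | $\min\{1,\ t\sqrt n/d^{1-1/p}\}$ | $d^{2-2/p}/t^2$ |
| $\ell_p$, $2<p<\infty$ | $\min\{1,\ (nt^2/d)^{1/p}\}$, if $n\ge\sqrt d/t$ | $d/t^2$ |
| $\ell_\infty$ | $\min\{1,\ nt/\sqrt d\}$ | $\sqrt d/t$ |

The exponent of $d$ drops from $1$ to $1/2$ at $p=\infty$. For $\ell_1$, $O(\log d)$ passes suffice.

The contributions are:

- Lower bounds for every adaptive black-box defense, even one that only predicts and may fail on almost half of its seeds.
- Matching defenses that use an RS base classifier without retraining. The one for $\ell_\infty$ adds only a coordinatewise rounding step.
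- A separation in robust accuracy between randomized and deterministic classifiers, which holds even when the deterministic one is trained after seeing the base classifier and the data.

## 2 Related Work

Work on the cost of RS has mostly improved the statistics of certification. Besides [1], Voráček [5] gives optimal confidence intervals and sequences, and Zargarbashi et al. [6] obtain cheaper certificates with marginal guarantees. The decay of the $\ell_\infty$ radius as $d^{-1/2}$ [7] is a separate effect, present even for $n=\infty$. We measure the further loss caused by finite $n$.

Lucas et al. [4] report that fixed-noise smoothing resists gradient attacks about as well as RS once roughly five samples are used. Gnecco Heredia et al. [8] prove that every probabilistic binary classifier is matched by a deterministic one, without accounting for the cost of evaluating it. Hidden and visible seeds are also distinguished in [9]. Ahmadi et al. [10] fix the randomness in advance using a union bound over perturbations. Applied to a net of an $\ell_2$ or $\ell_\infty$ ball, this standard argument needs order $d$ samples or more.

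The closest defenses are those of Levine and Feizi [11] and of Głuch and Urbanke [12]. The former split each coordinate at a random threshold and obtain exact $\ell_1$ certificates for quantized inputs. The latter classify by cells of a padded random partition. Their $\ell_2$ radius is a factor $d$ below the cell diameter, which corresponds to constant $n$ in our table. We know of no published lower bound for general adaptive defenses in our model, nor of a published defense that keeps the $\ell_\infty$ radius on $\mathbb R^d$ with $O(\sqrt d)$ passes.

Several of our tools are borrowed. The two roundings are the Poisson representation of Li and El Gamal [13] and Wilson's layered coupling [14]. The partly exponential average in Lemma 4.4 comes from spin glass theory [16]. Lemma 4.3 combines a selection-bias bound [17] with a standard splitting of Rademacher sums [18]. Shrinking a set system in rounds is an idea from [19].

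## 3 Preliminaries: Smoothing with a Public Seed

Let $f$ be a measurable classifier on $\mathbb R^d$, let $Z\sim N(0,I)$, and put $p_A(x)=\mathbb P[f(x+\sigma Z)=A]$. We write $\Phi$ for the normal distribution function, $|\cdot|$ for the Euclidean norm and $p'$ for the exponent dual to $p$. All radii scale with $\sigma$, so we set $\sigma=1$. We use four standard facts.

**(F1)** If $\mathbb P[y+sZ\in E]\le\Phi(-v)$, then $\mathbb P[y'+sZ\in E]\le\Phi(-v+|y-y'|/s)$ [2].

**(F2)** For $v\ge0$ we have $4\Phi(v)\Phi(-v)\le e^{-v^2/2}$, because the square $[-v,v]^2$ contains the disc of radius $v$. By Chernoff's bound, if $n$ independent votes are each wrong with probability at most $\Phi(-v)$, then half or more are wrong with probability at most $e^{-nv^2/4}$.

**(F3)** If $h$ is $1$-Lipschitz, then $\mathbb E e^{\lambda h(Z)}\le e^{\lambda\mathbb Eh(Z)+\lambda^2/2}$.

**(F4)** Let $U_\tau h(y)=\mathbb Eh(\tau y+\sqrt{1-\tau^2}Z)$. In Gaussian $L^2$, this operator is self-adjoint, fixes constants, and has norm $\tau$ on their orthogonal complement. If $(n-1)\tau^2\le1$, then $\|U_\tau h\|_{L^n}\le\|h\|_{L^2}$ [15].

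By (F1), if $p_A(x)\ge\Phi(t)$, the ideal smoothed classifier returns $A$ on the open $\ell_p$ ball around $x$ of radius
$$R_p^\infty(t)=t\,\min\{1,d^{1/p-1/2}\}.$$
By (F2), a vote with $n$ secret samples errs with probability at most $e^{-nt^2/16}$ at any given point within half this radius.

**Definition 3.1.** An *$n$-pass defense* $G$ has a random seed $\omega$. Given $\omega$ and an input $x$, it deterministically queries $f$ at up to $n$ adaptively chosen points and returns a label or abstains. We denote the result by $G^f_\omega(x)$ and assume that all its choices are measurable.

The defense *guarantees radius $R$ at level $t$* if the following holds for all $f,x,A$ with $p_A(x)\ge\Phi(t)$: outside a set of seeds of probability at most $\alpha$,
$$G_\omega^f(x+\delta)=A\qquad\text{for all }\|\delta\|_p\le R .$$
Here $\alpha\in(0,1/2)$ is fixed. Let $R_p^n(t)$ be the supremum of the radii guaranteed by $n$-pass defenses, with $\sup\emptyset=0$.

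The hypothesis $p_A(x)\ge\Phi(t)$ can be checked with the usual Clopper–Pearson test. A guarantee then becomes a statistical certificate for the deployed classifier itself.

For every $n$,
$$R_p^n(t)\le R_p^\infty(t). \tag{1}$$
To see this, take $f(z)=\mathbf 1[\langle v,z\rangle>0]$, with $v=e_1$ for $p\le2$ and $v=d^{-1/2}(1,\dots,1)$ otherwise. The points $\pm tv$ have level $t$ for opposite labels, and both are at distance $R^\infty_p(t)$ from $0$. Since $\alpha<1/2$, no defense can return each label at $0$ with probability $1-\alpha$.

## 4 The Optimal Sample Size

### 4.1 The General Approach

Simply fixing the noise vectors of RS guarantees no positive radius. Let $f$ be wrong on a union of tiny cubes, each chosen independently with a small probability $\gamma$. As the cubes shrink, any ball contains more and more inputs whose samples lie in separate cubes. Each such input has all its samples wrong with probability $\gamma^n$, independently of the others.

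Our defenses limit the attacker's choices by rounding first.

> **Algorithm 1: Smoothing after rounding**
>
> **Seed:** a random map $y(\cdot)$ with $y(x)\sim N(x,\tau^2I)$ for every $x$, and independent $Z_1,\dots,Z_n\sim N(0,I)$
>
> **Input:** point $x$, classifier $f$
>
> 1. Compute $y(x)$.
> 2. Return the most frequent label among $f\big(y(x)+\sqrt{1-\tau^2}\,Z_j\big)$, $j=1,\dots,n$.

Each sample has law $N(x,I)$, as in RS. Coarse rounding leaves the attacker few cells to choose from, but it can amplify a perturbation. Section 4.2 balances these two effects.

For the lower bounds, in Section 4.3, we build a classifier that is rarely wrong under noise. We then show that a small perturbation steers *all* queries of any given defense into its errors.

### 4.2 Defenses with Few Samples

For $p\le2$ we use *Poisson rounding*. Let $(y_i,T_i)$ be a Poisson process of unit intensity on $\mathbb R^d\times(0,\infty)$. Let $y(x)$ be the $y_i$ that minimizes $T_i\exp(|y_i-x|^2/2\tau^2)$, with ties broken by $T_i$. Almost surely a minimizer exists for every $x$, since on each bounded set of inputs only finitely many scores go below any given level.

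**Theorem 4.1.** *Let $1\le p\le2$, $t>0$ and $\mu_p=\mathbb E\|Z\|_{p'}$. With Poisson rounding and $\tau=n^{-1/2}$, Algorithm 1 guarantees the radius*
$$R=\min\Big\{\frac t{12},\ \frac{t^2\sqrt n}{100\,\mu_p}\Big\}$$
*at level $t$, with failure probability at most $e^{-nt^2/32}$.*

Standard Gaussian estimates give $\mu_p\le\sqrt{p'}\,d^{1-1/p}$ for $p>1$, and $\mu_1\le\sqrt{2\ln 2d}$.

*Proof.* By translation invariance, take $x=0$. Let $E=\{f\ne A\}$. Call a point $y$ *bad* if at least half of the points $y+\sqrt{1-\tau^2}Z_j$ lie in $E$.

Put $h=\exp(s(\mathbf 1_E-\frac12))$, where $e^{2s}=\Phi(t)/\Phi(-t)$. Then $\|h\|_{L^2}^2\le2\sqrt{\Phi(t)\Phi(-t)}$. For an independent $y\sim N(0,\tau^2I)$, Markov's inequality, (F4) and (F2) give
$$\mathbb P[y\text{ is bad}]\le\mathbb E\prod_jh\big(y+\sqrt{1-\tau^2}Z_j\big)=\|U_\tau h\|_{L^n}^n\le e^{-nt^2/8}. \tag{2}$$

Let $S_i$ be $T_i$ divided by the $N(0,\tau^2I)$ density at $y_i$, and order the points so that $S_1<S_2<\cdots$. The $S_i$ form a Poisson process of rate one. The $y_i$ are independent $N(0,\tau^2I)$ marks. If $y_i=y(\delta)$ for some $\|\delta\|_p\le R$, then comparing its score with that of $y_1$ gives
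$$S_i\le S_1e^{V(y_i)},\qquad V(y)=R\,\|y-y_1\|_{p'}/\tau^2 .$$
Since $\mathbb ES_1=1$, the expected number of bad points of this kind is at most
$$\mathbb P[y_1\text{ is bad}]+\mathbb E\big[S_1(e^{V(y)}-1)\mathbf 1[y\text{ is bad}]\big]=\mathbb E\big[e^{V(y)}\mathbf 1[y\text{ is bad}]\big].$$
The variable $V(y)$ has the law of $R\sqrt{2n}\,\|Z\|_{p'}$, and $\|\cdot\|_{p'}$ is $1$-Lipschitz. By Cauchy–Schwarz, (2) and (F3), the last expectation is at most
$$\exp\big(-nt^2/16+R\sqrt{2n}\,\mu_p+2nR^2\big)\le e^{-nt^2/32}.\qquad\blacksquare$$

For $p\ge2$ we use *grid rounding*. Independently for each coordinate, let $\ell_i$ be $\tau$ times the length of a standard Gaussian vector in $\mathbb R^3$. Cut the line into cells of length $2\ell_i$ with a uniformly random offset. Let $y_i(x_i)$ be the midpoint of the cell containing $x_i$.

A coordinate of a uniform point on the unit sphere of $\mathbb R^3$ is uniform on $[-1,1]$. Hence $y_i(x_i)\sim N(x_i,\tau^2)$. We also have $\mathbb E[1/\ell_i]=\sqrt{2/\pi}/\tau\le1/\tau$.

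**Theorem 4.2.** *There is $c=c(\alpha)>0$ with the following property. Suppose that*
$$t\ge1,\quad n\ge1/c,\quad \tau\le c,\quad \varepsilon\le ct/\sqrt d,\quad k:=d\varepsilon/\tau\le c\min\{nt^2,d\}.$$
*Then Algorithm 1 with grid rounding guarantees the $\ell_p$ radius $\varepsilon k^{1/p}$ at level $t$, for every $2\le p\le\infty$.*

An attack can move the rounded point a distance of order $\tau\sqrt k$, which may be far larger than $t$. So (F1) alone is not enough. The proof uses the fact that the coordinates that are cheap to change form a random set.

*Proof.* Take $x=0$. All the balls in question lie in
$$\mathcal K=\Big\{\delta:\sum_{i:|\delta_i|>\varepsilon}\delta_i^2\le k\varepsilon^2\Big\}.$$
Let $E=\{f\neq A\}$, let $\bar p=1-p_A(0)\le\Phi(-t)$, and put $\operatorname{err}(y)=\mathbb P[y+\sqrt{1-\tau^2}Z\in E]$. Set $\eta=\alpha/3200$, and take $c$ small enough that $\tau^2\le\eta$.

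*Step 1: a tensor expansion.* Let $\kappa_v$ be the density of $N(v,1-\tau^2)$ with respect to $N(0,1)$, and let $\varphi=\mathbf 1_E-\bar p$. In Gaussian $L^2$,
$$\operatorname{err}(y)-\bar p=\langle\varphi,\kappa_{y_1}\otimes\dots\otimes\kappa_{y_d}\rangle,\qquad \varphi\perp1,\qquad\|\varphi\|^2\le\bar p .$$
A Gaussian integral gives
$$\langle\kappa_v,\kappa_w\rangle=(1-\tau^4)^{-1/2}\exp\frac{2vw-\tau^2(v^2+w^2)}{2(1-\tau^4)}.$$
Differentiating once in each variable yields $\|\partial_v\kappa_v\|^2\le2e^{2v^2}$.

Write $y_i=y_i(0)$, and let $r_i^\pm$ be the distances from $0$ to the two ends of its cell. Given $\ell_i$, each is uniform on $[0,2\ell_i]$. Define
$$\Delta_i^0=\kappa_{y_i},\qquad\Delta_i^\pm=\kappa_{y_i\pm2\ell_i}-\kappa_{y_i},\qquad c_i^\pm=1+(r_i^\pm/\varepsilon)^2 .$$
Then $\Delta_i^\pm\perp1$ and $\|\Delta_i^\pm\|^2\le8\ell_i^2e^{18\ell_i^2}$. Also $\mathbb E[1/c_i^\pm\mid\ell_i]\le\varepsilon/\ell_i$. Since $\tau\le1/10$, there is an absolute constant $C_0$ with
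$$\mathbb E\sum_\pm\|\Delta_i^\pm\|^2/c_i^\pm\le C_0\varepsilon\tau. \tag{3}$$

Put $\lambda=C_0\varepsilon\tau/\eta$, $w_i^0=1$ and $w_i^\pm=\lambda c_i^\pm$. Consider
$$\Xi=\sum_{s\in\{0,+,-\}^d}\frac{\langle\varphi,\bigotimes_i\Delta_i^{s_i}\rangle^2}{\prod_iw_i^{s_i}} .$$
The coordinates are independent, so
$$\mathbb E\,\Xi=\langle\varphi,(U_\tau^2+B)^{\otimes d}\varphi\rangle,\qquad Bh=\mathbb E\sum_\pm\frac{\langle h,\Delta_i^\pm\rangle\Delta_i^\pm}{w_i^\pm}.$$
The operator $B$ is positive semidefinite and annihilates constants. By (3), its trace is at most $\eta$. Thus $U_\tau^2+B$ fixes constants and has norm at most $2\eta$ on their complement. Since $\varphi\perp1$, we get $\mathbb E\,\Xi\le2\eta\bar p$.

*Step 2: every reachable cell is good.* Let $N$ be the number of pairs $(i,\pm)$ with $r_i^\pm\le\varepsilon$. Then $\mathbb EN\le d\varepsilon/\tau=k$. By Markov's inequality, with probability at least $1-\alpha/2$ the grid satisfies
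$$\Xi\le\bar p/400\qquad\text{and}\qquad N\le4k/\alpha .$$
Fix such a grid and any $\delta\in\mathcal K$. Let $I$ be the set of coordinates that change cell, and let $s_i\in\{+,-\}$ be their directions. Since $r_i^{s_i}\le|\delta_i|$,
$$\sum_{i\in I}c_i^{s_i}\le2N+2k\le10k/\alpha .$$
Hence $\sum_{i\in I}w_i^{s_i}\le10C_0\varepsilon^2d/(\eta\alpha)\le t^2/4$ when $c$ is small.

Obtain $\hat y$ from $y(0)$ by moving each coordinate $i\in I$ by exactly one cell in direction $s_i$. Then $\kappa_{\hat y_i}=\Delta_i^0+\Delta_i^{s_i}$ for $i\in I$. Expanding the tensor product and applying Cauchy–Schwarz with the weights $w$ gives
$$|\operatorname{err}(\hat y)-\bar p|\le\Xi^{1/2}\prod_{i\in I}(1+w_i^{s_i})^{1/2}\le\frac{e^{-t^2/4}}{20}\,e^{t^2/8}\le\Phi(-t/4)-\Phi(-t).$$
The last inequality follows by integrating the normal density over $[t/4,t/2]$. Therefore $\operatorname{err}(\hat y)\le\Phi(-t/4)$.

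A coordinate that moves by $j\ge1$ cells has $|\delta_i|\ge2\ell_i(j-1)$. So $|y(\delta)-\hat y|\le|\delta|\le\varepsilon\sqrt{d+k}\le t/10$. By (F1),
$$\operatorname{err}(y(\delta))\le\Phi(-t/8)\qquad\text{for all }\delta\in\mathcal K .$$

*Step 3: few cells are reachable.* Give a one-dimensional cell at distance $r$ from $0$ the weight $\exp(-(r/\varepsilon)^2\mathbf 1[r>\varepsilon])$. Cell boundaries have intensity $1/(2\ell_i)$. Hence, in each coordinate, the cells not containing $0$ have expected total weight at most $2\varepsilon/\tau$.

Every product cell that meets $\mathcal K$ has product weight at least $e^{-k}$. The expected number of such cells is therefore at most $e^k(1+2\varepsilon/\tau)^d\le e^{3k}$.

The $Z_j$ are independent of the grid. By (F2) and a union bound over cells, the total failure probability is at most $\alpha/2+e^{3k-nt^2/256}$. This is at most $\alpha$ when $c$ is small. $\blacksquare$

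### 4.3 The Impact of Sample Size on Every Defense

Fix $\beta\in(0,1/10)$, a level $1\le t\le\sqrt d$, and an attack radius $0<D\le R_p^\infty(t)$. Thus $\|\delta\|_p\le D$ implies $|\delta|\le t$. Put
$$\gamma=\beta\,\Phi(-t),\qquad\rho_0=\sqrt d+\sqrt{2\ln(1/\gamma)},\qquad\rho=\rho_0+2t .$$
Below, $C$ denotes constants that depend only on $\beta$ and $p$. In particular, $\ln(1/\gamma)\le Ct^2$ and $\rho\le C\sqrt d$.

Let $X$ be uniform on a large cube $\Omega=[-M,M]^d$. Fix a lattice that comes within $\ell_p$ distance $\beta D$ of every point. Let $\mathcal N$ be the finite set of lattice points whose $\ell_p$ ball of radius $D$ lies in $\Omega$. For $\mathcal C\subseteq\mathcal N$, define the *closeness*
$$\operatorname{cl}_{\mathcal C}(x)=\max\{0,\ 1-\operatorname{dist}_p(x,\mathcal C)/D\},\qquad \operatorname{cl}_\emptyset=0 .$$
It vanishes outside $\Omega$. Almost everywhere, its gradient has $\ell_{p'}$ norm at most $1/D$.

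A *system of size $m$* is a set $\mathcal C\subseteq\mathcal N$ together with sets $Q(a)$ for $a\in\mathcal C$. Each $Q(a)$ has at most $m$ points, all within Euclidean distance $\rho-t$ of $a$. Think of $a$ as a candidate attack, and of $Q(a)$ as those of its queries that are still answered correctly. An *$s$-random set* contains each point of $\bigcup_aQ(a)$ independently with probability $s$.

For finite $p$, define
$$w_p(\theta)=\begin{cases}\theta^{1/2}d^{1/p-1/2}&\text{if }1\le p\le2,\\ \theta^{1/p}&\text{if }2\le p<\infty.\end{cases}$$

**Lemma 4.3.** *Let $p<\infty$. Let $\xi$ be uniform on $\{\pm1\}^d$ and let $W$ be independent of $\xi$. Let $\nu$ be another law for $(\xi,W)$, with density at most $e^\theta$ relative to the first. If $\|g(W)\|_{p'}\le1$ always, then $|\mathbb E_\nu\langle\xi,g(W)\rangle|\le3w_p(\theta)$.*

*Proof.* Suppose $|h(W)|\le K$ always. Then $\mathbb E_\nu e^{\lambda\langle\xi,h\rangle}\le e^{\theta+\lambda^2K^2/2}$ for all real $\lambda$. Jensen's inequality and optimization over $\lambda$ give $|\mathbb E_\nu\langle\xi,h\rangle|\le K\sqrt{2\theta}$.

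For $p\le2$, apply this to $h=g$ with $K=d^{1/p-1/2}$. For $p\ge2$, split the coordinates of $g$ at absolute value $\theta^{-1/p'}$. The large ones have $\ell_1$ norm at most $\theta^{1/p}$. The small ones have $\ell_2$ norm at most $\theta^{1/p-1/2}$. Together they contribute at most $(1+\sqrt2)\theta^{1/p}$. $\blacksquare$

The next lemma is the main step. It shows that sparse random errors and one distant halfspace halve the size of a system at a small cost in closeness.

**Lemma 4.4.** *Let $p<\infty$ and $b,\theta>0$, and let $(\mathcal C,Q)$ be a system of size $m$. Let $W$ be $s$-random and let $u$ be uniform on $\{\pm d^{-1/2}\}^d$, with $W,u,X$ independent. Put*
$$Q'(a)=\{z\in Q(a)\setminus W:\langle u,z-a\rangle\le b-t\},\qquad\mathcal C'=\{a\in\mathcal C:\#Q'(a)\le m/2\}.$$
*Then*
$$\mathbb E\operatorname{cl}_{\mathcal C'}(X)\ge\mathbb E\operatorname{cl}_{\mathcal C}(X)-\frac{m\ln(1/s)}\theta-2e^{-db^2/2\rho^2}-\frac{6b\,w_p(\theta)}{D\sqrt d}.$$

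*Proof.* Let $\psi(x,W)\in[0,1]$ be the closeness of $x$ to $\{a\in\mathcal C:\#(Q(a)\setminus W)\le m/2\}$. It is increasing in $W$. For a halfspace $\Lambda$, define
$$\bar\psi=\mathbb E[\psi(x,W)\mid W\cap\Lambda],\qquad F(x,\Lambda)=\frac1\theta\ln\mathbb E\,e^{\theta\bar\psi}.$$
Informally, $F$ lets the attacker choose the errors inside $\Lambda$ at a price, while those outside stay random. We slide the halfspace across the input. Set
$$\Lambda_{x,v}=\{z:\langle u,z-x\rangle>v\},\qquad\phi(v)=\mathbb E_{X,u}F(X,\Lambda_{X,v}).$$

*The end $v=-b$.* Suppose $\operatorname{cl}_{\mathcal C}(x)>0$, and choose a nearest $a\in\mathcal C$ independently of $u$. Every $z\in Q(a)$ has $|z-x|\le\rho$. By Hoeffding's inequality, $z\notin\Lambda_{x,-b}$ with probability at most $e^{-db^2/2\rho^2}$. By Markov's inequality, more than $m/2$ points of $Q(a)$ lie outside $\Lambda_{x,-b}$ with at most twice that probability.

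Suppose this does not happen. The event $W\supseteq Q(a)\cap\Lambda_{x,-b}$ has probability at least $s^m$, and it forces $\bar\psi\ge\operatorname{cl}_{\mathcal C}(x)$. So $F\ge\operatorname{cl}_{\mathcal C}(x)-m\ln(1/s)/\theta$. Since $F\ge0$ in all cases,
$$\phi(-b)\ge\mathbb E\operatorname{cl}_{\mathcal C}(X)-\frac{m\ln(1/s)}\theta-2e^{-db^2/2\rho^2}. \tag{4}$$

*The end $v=b$.* Monotonicity gives $F(x,\Lambda)\le\mathbb E\,\psi(x,W\cup\Lambda)$. If $\|a-x\|_p\le D$, then every $z\in\Lambda_{x,b}$ satisfies $\langle u,z-a\rangle>b-t$. Hence $\psi(x,W\cup\Lambda_{x,b})\le\operatorname{cl}_{\mathcal C'}(x)$, and
$$\phi(b)\le\mathbb E\operatorname{cl}_{\mathcal C'}(X). \tag{5}$$

*The slope.* We have $F(x,\Lambda)=0$ for $x\notin\Omega$, and $\Lambda_{x,v}=\Lambda_{x+vu,0}$. Translating the integration variable gives
$$\phi(v)=\frac1{\operatorname{vol}\Omega}\,\mathbb E_u\int_{\mathbb R^d}F(x-vu,\Lambda_{x,0})\,dx .$$
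The finitely many functions $\psi(\cdot,W)$ are Lipschitz, so they are all differentiable outside one null set. We may therefore differentiate under the integral and translate back:
$$\phi'(v)=-\mathbb E_{X,u}\langle u,\nabla F(X,\Lambda_{X,v})\rangle .$$
Here $\nabla$ acts on the first argument with the halfspace held fixed. From the definition of $F$,
$$\nabla F(x,\Lambda)=\mathbb E_W[L\,\nabla\psi(x,W)],\qquad L=\frac{e^{\theta\bar\psi}}{\mathbb Ee^{\theta\bar\psi}}\le e^\theta,\qquad \mathbb E_WL=1.$$
For fixed $x$ and $v$, the weight $L$ is thus a probability density for $(u,W)$. The vector $\nabla\psi(x,W)$ does not depend on $u$. Lemma 4.3, applied with $\xi=\sqrt d\,u$ and $g=D\nabla\psi$, gives
$$|\phi'(v)|\le\frac{3w_p(\theta)}{D\sqrt d}.$$
Integrate over $[-b,b]$ and combine with (4) and (5). $\blacksquare$

For $p=\infty$, random errors alone give the right bound.

**Lemma 4.5.** *Let $p=\infty$, let $(\mathcal C,Q)$ be a system of size $n$, and let $W$ be $s_0$-random. Then $\mathcal C'=\{a\in\mathcal C:Q(a)\subseteq W\}$ satisfies*
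$$\mathbb E\operatorname{cl}_{\mathcal C'}(X)\ge\mathbb E\operatorname{cl}_{\mathcal C}(X)-\frac{8\rho\,n\ln(1/s_0)}{d^{3/2}D}.$$

*Proof.* Let $\psi(x,W)$ be the closeness of $x$ to $\{a\in\mathcal C:Q(a)\subseteq W\}$, and let $W_s$ be $s$-random. The Margulis–Russo formula gives
$$\frac d{ds}\mathbb E\psi(x,W_s)=\sum_zI_z(x),\qquad I_z(x)=\frac1s\,\mathbb E\big[\psi(x,W_s)-\psi(x,W_s\setminus\{z\})\big]\ge0 .$$
For fixed $x$ and $W_s$, the bracket is nonzero for at most $n$ points $z$, since any such $z$ lies in $Q(a)$ for a fixed nearest candidate $a$ with $Q(a)\subseteq W_s$. A nonnegative Lipschitz function has zero gradient almost everywhere on its zero set. Hence, almost everywhere,
$$\sum_z\|\nabla I_z(x)\|_1\le\frac{2n}{sD}.$$

The function $I_z$ is supported in $\Omega\cap\{x:|x-z|\le\rho\}$. Let $V_z(x)$ be $x-z$ with each coordinate clipped to $[-K,K]$, where $K=2\rho/\sqrt d$. On the support of $I_z$, at most $d/4$ coordinates are clipped, so $\operatorname{div}V_z\ge d/2$. Integration by parts gives
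$$\frac d2\int I_z\le\int I_z\operatorname{div}V_z=-\int\langle\nabla I_z,V_z\rangle\le K\int\|\nabla I_z\|_1 .$$
Summing over $z$ gives $\frac d{ds}\mathbb E\psi(X,W_s)\le4Kn/(sdD)$. Integrate from $s_0$ to $1$. $\blacksquare$

We now assemble the attack. Let $G^{\mathbf 1}_\omega$ denote the defense run on the constant classifier $1$. Let $a_X$ be the point of $\mathcal N$ nearest to $X$, and put $\pi_G=\mathbb P[G_\omega^{\mathbf 1}(a_X)=1]$. Define
$$B_p(n,t)=\begin{cases}t\,w_p(nt^2)/\sqrt d&\text{if }p<\infty,\\ nt^2/d&\text{if }p=\infty.\end{cases}$$

**Theorem 4.6.** *There is $C_1=C_1(\beta,p)$ such that the following holds whenever $C_1B_p(n,t)\le D\le R_p^\infty(t)$. For each $M$ and each $h>0$ there is a random binary classifier $f$, jointly distributed with $X$, with these properties.*

1. *Always, $p_0(X)\ge\Phi(t)$, and $f(z)=1$ for $|z-X|>\rho_0$.*
2. *Let $G$ be any $n$-pass defense, with seed independent of $(X,f)$. Take $M$ large enough and then $h$ small enough. With probability at least $\pi_G-10\beta$, there is $a\in\mathcal N$ with $\|a-X\|_p<D$ such that $G_\omega^{\mathbf 1}(a)=1$ and $f=1$ at every query of that run. In particular, $G_\omega^f(a)=1$.*

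*Proof.* *The classifier.* For $j=1,\dots,J=\lfloor\log_2n\rfloor+1$, put
$$\gamma_j=2^{-j}\gamma,\qquad b_j=2t+\rho\sqrt{2\ln(1/\gamma_j)/d}\le Ct\sqrt j .$$
Partition $\mathbb R^d$ into cubes of side $h$. Let $W_j$ contain each cube with probability $\gamma_j$, and let $u_j$ be uniform on $\{\pm d^{-1/2}\}^d$. All these choices are independent. Let $f$ be the indicator of
$$\{z:|z-X|>\rho_0\}\ \cup\ \bigcup_jW_j\ \cup\ \bigcup_j\{z:\langle u_j,z-X\rangle>b_j-2t\}.$$
For each fixed $v$ with $|v|\le\rho_0$, Hoeffding's inequality gives
$$\mathbb P[f(X+v)=1]\le\sum_j2\gamma_j\le2\gamma. \tag{6}$$
By (F3), $\mathbb P[|Z|>\rho_0]\le\gamma$. So $1-p_0(X)$ has mean at most $3\beta\Phi(-t)$, and it exceeds $\Phi(-t)$ with probability at most $3\beta$. On that event, replace $f$ by the indicator of $\{|z-X|>\rho_0\}$. This ensures property 1.

*The initial system.* Fix $\omega$ and let $\mathcal C_0=\{a\in\mathcal N:G_\omega^{\mathbf 1}(a)=1\}$. Let $Q_0(a)$ consist of the queries of that run that lie within Euclidean distance $\rho-t$ of $a$. This is a system of size $n$.

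For large $M$, we have $\|a_X-X\|_p\le\beta D$ with probability at least $1-\beta$. Hence $\mathbb E\operatorname{cl}_{\mathcal C_0}(X)\ge\pi_G-2\beta$, where the expectation includes $\omega$.

Each seed produces finitely many query points. For small $h$, distinct points lie in distinct cubes, except on a set of seeds of probability at most $\beta$. Discard those seeds. For the others, $W_j$ is $\gamma_j$-random.

*Emptying the system.* Let $p<\infty$. Apply Lemma 4.4 for $j=1,\dots,J$ in turn, conditionally on the earlier rounds. In round $j$ use $W_j$, $u_j$, $b_j$ and
$$m_j=2^{1-j}n,\qquad\theta_j=j^2m_j\ln(1/\gamma_j)/\beta\le Cnt^2j^32^{-j}.$$
The total loss in expected closeness is at most
$$\sum_j\frac\beta{j^2}+\sum_j2\gamma_j+\frac{C\,B_p(n,t)}D\sum_j\sqrt j\,(j^32^{-j})^{1/\max\{p,2\}}.$$
The last series converges, so the loss is at most $4\beta$ when $C_1$ is large. The final system has size $2^{-J}n<1$, so all its sets are empty.

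For $p=\infty$, apply Lemma 4.5 once with $W_1$. The loss is at most $Cnt^2/(dD)\le\beta$.

*Conclusion.* Since closeness is at most $1$, a surviving candidate $a$ satisfies $\|a-X\|_p<D$ with probability at least $\pi_G-7\beta$. Then $|a-X|\le t$. Every query $z$ of its run has $|z-a|>\rho_0+t$, or lies in some $W_j$, or has $\langle u_j,z-a\rangle>b_j-t$ for some $j$. In each case $f(z)=1$, unless $f$ was replaced. The replacement costs a further $3\beta$. $\blacksquare$

**(Remark)** By (6), the construction uses only that the noise is short with high probability. The same bound therefore holds for any noise distribution with $\mathbb P[|Z|>\rho_0]\le\gamma$.

### 4.4 Robustness Radius Drop

**Theorem 4.7.** *Fix $\alpha\in(0,1/2)$ and $p\in(1,\infty]$. For all $d$, all $1\le t\le\sqrt d$ and all $n\ge n_0(\alpha)$,*
$$\frac{R_p^n(t)}{R_p^\infty(t)}\asymp\begin{cases}\min\{1,\ t\sqrt n/d^{1-1/p}\}&\text{if }1<p\le2,\\[2pt] \min\{1,\ (nt^2/d)^{1/p}\}&\text{if }2<p<\infty\text{ and }n\ge\sqrt d/t,\\[2pt] \min\{1,\ nt/\sqrt d\}&\text{if }p=\infty.\end{cases}$$
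*The implied constants depend only on $\alpha$ and $p$. The upper estimates hold for every $n\ge1$.*

*Proof.* *Upper estimates.* Take $\beta=(1-2\alpha)/11$ and $D=C_1B_p(n,t)$. Suppose that $D\le R_p^\infty(t)$ and that $G$ guarantees radius $D$. Its guarantee for the constant classifier gives $\pi_G\ge1-\alpha$.

By Theorem 4.6, $G$ fails on the random instance $(f,X)$ with probability at least $1-\alpha-10\beta>\alpha$. Every realization of that instance has level $t$, so this is a contradiction. Together with (1), we get
$$R_p^n(t)\le\min\{R_p^\infty(t),\ C_1B_p(n,t)\}.$$
Dividing by $R_p^\infty(t)$ gives the three expressions.

*Lower estimates.* For $p\le2$, use Theorem 4.1. For $p>2$, put $H=\min\{nt^2,d\}$ and use Theorem 4.2 with
$$k=cH,\qquad\varepsilon=c^2\min\{t/\sqrt d,\ H/d\},\qquad\tau=d\varepsilon/k\le c .$$
If $n\ge\sqrt d/t$, then $\varepsilon=c^2t/\sqrt d$, so $\varepsilon k^{1/p}\asymp R_p^\infty(t)(H/d)^{1/p}$. If $n<\sqrt d/t$, then $\varepsilon=c^2nt^2/d$, which completes the case $p=\infty$. $\blacksquare$

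**(Remark)** Suppose, as in [1], that $p_A$ is uniformly distributed over the data, say on $[0.85,1)$. Then $t\ge1$ and $t$ has finite second moment. The average of $R_p^n$ divided by the average of $R_p^\infty$ is therefore of order $\min\{1,\sqrt{n/d}\}$ for $\ell_2$ and $\min\{1,n/\sqrt d\}$ for $\ell_\infty$. For a public seed, these replace the dimension-free law of [1].

**(Remark)** The theorem also determines how much secret randomness is needed. Suppose a defense flips $s$ secret coins per prediction. Suppose also that, outside a set of public seeds of probability $\alpha$, it is correct with probability above $1/2$ at every point of the ball. Enumerating the coins gives a defense with $n2^s$ passes and no secrets. A constant fraction of the $\ell_2$ radius therefore requires $n2^s=\Omega(d/t^2)$. Conversely, one can evaluate a single secretly chosen sample of Algorithm 1. So for one-pass prediction, $\log_2(d/t^2)\pm O(1)$ secret bits are necessary and sufficient.

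### 4.5 Robust Accuracy Drop

So far the defense was chosen before the base classifier. Training it afterwards does not help, unless it is large enough to memorize the data. In the next theorem, $\mathcal G$ may be the set of all $n$-pass programs of a given length.

**Theorem 4.8.** *Let $1\le t\le\sqrt d$ and $C_1B_p(n,t)\le D\le R_p^\infty(t)$. Let $\mathcal G$ be a finite family of deterministic $n$-pass defenses. There are a binary classifier $f$ and a balanced data set of $2\lceil\beta^{-2}\ln(2\#\mathcal G)\rceil$ points such that:*

1. *every data point has $p_A\ge\Phi(t)$ for its true label $A$;*
2. *for every $G\in\mathcal G$, the classifier $G^f$ has robust accuracy at most $1/2+6\beta$ at $\ell_p$ radius $D$.*

*Proof.* Let $N=\lceil\beta^{-2}\ln(2\#\mathcal G)\rceil$. Draw $N$ independent copies $(X_i,f_i)$ of the instance in Theorem 4.6, and label each $X_i$ by $0$. Draw $N$ further independent uniform points $X_i'\in\Omega$, and label them $1$. Put $f=\min_if_i$.

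Fix $G\in\mathcal G$. Call $X_i$ *lost* if the event in part 2 of Theorem 4.6 holds for $(X_i,f_i)$. This has probability at least $\pi_G-10\beta$. Call $X_i'$ *lost* if $\|a_{X'_i}-X'_i\|_p\le D$ and $G^{\mathbf 1}(a_{X_i'})\ne1$. This has probability at least $1-\pi_G-\beta$.

These $2N$ events are independent. By Hoeffding's inequality and a union bound, with probability at least $1/2$, every $G\in\mathcal G$ loses at least a fraction $1/2-6\beta$ of the points.

It remains to exclude interference between copies. For each data point, consider all queries of the runs $G^{\mathbf 1}(a)$ with $G\in\mathcal G$ and $a\in\mathcal N$ within distance $D$ of that point. Their number is bounded independently of $M$. They are also independent of the other data points. So with probability tending to $1$ as $M\to\infty$, none of them lies within $\rho_0$ of another data point $X_l$. In that case $G^f$ errs within distance $D$ of every point lost by $G$.

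Part 1 holds at each $X_i$ because $f\le f_i$. It holds at all $X_i'$ with probability tending to $1$, because $\{f=0\}$ has volume bounded independently of $M$. For large $M$ and small $h$, all these events occur together with positive probability. $\blacksquare$

For example, take $p=2$, constant $t$ and $n=o(d)$. With a constant number of secret samples, RS is then $99\%$ accurate under every attack of size $t/2$. Every deterministic defense in the family is reduced to nearly chance level by attacks of size $o(1)$.

## 5 Evaluation

We report no experiments. The table evaluates the growth rates above for two common input sizes, at constant $t$. Constant factors are omitted, and those in our proofs are not small.

| Setting | Passes for a constant fraction of the radius | CIFAR-10 ($d=3072$) | ImageNet ($d=150528$) |
|---|---|---|---|
| Secret noise | $\Theta(1)$ | 1 | 1 |
| Public seed, $\ell_1$ | $O(\ln d)$ | 8 | 12 |
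| Public seed, $\ell_\infty$ | $\Theta(\sqrt d)$ | 55 | 388 |
| Public seed, $\ell_2$ | $\Theta(d)$ | 3072 | 150528 |

These bounds concern real-valued inputs, worst-case base classifiers and computationally unbounded attackers, as does the RS certificate itself. They are consistent with the experiments in [4], which test particular networks against particular attacks. They show that the behavior observed there cannot become a black-box guarantee.

## 6 Conclusion

We determined how many forward passes a deterministic classifier needs in order to inherit the robustness of randomized smoothing, for every $\ell_p$ norm with $p>1$. Secret randomness saves a factor of order $d$ against $\ell_2$ attacks, whatever the design of the defense. Against $\ell_\infty$ attacks it saves only a factor of order $\sqrt d$, and random grid rounding attains this cost.

Our bounds do not match for $2<p<\infty$ with $n<\sqrt d/t$, and they leave a logarithmic gap for $p=1$. We have also not determined the optimal radius for $p_A$ close to $1/2$. The most useful next step would be to sharpen the constants of the grid defense and test it on trained networks.
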